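# Fusing Heterogeneous Online Learners Without Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents who take turns updating one shared parameter with different algorithms. Each algorithm contracts at rate $\beta$ in its own metric, and the metrics differ by a factor of at most $\mu$. The known regret guarantee for this scheme, the Switched Online Learning Algorithm (SOLA), requires the active agent to change infrequently. We remove this requirement by randomizing the fusing variable. When the agents share an optimum, the expected regret is bounded for every selecting signal fixed in advance, and it scales as $(1+M\mu\beta)/(1-\beta)$. For $\mu\beta$ above an absolute constant, no fusing rule does better by more than a constant factor. Randomization is necessary, since deterministic rules can incur linear regret even when the dwell time is close to the known threshold. We also determine the exact optimal mean-square convergence rate among rules that accept or reject each update.

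## 1. Introduction

Agents with different data and hardware often have to learn one model with different optimizers. They can cooperate without exchanging data by passing the parameter around, so that whoever has new data updates it. Each optimizer may converge when run alone. Interleaving them can still fail, because progress in one agent's geometry may be a setback in another's.

The standard remedy is to keep each agent in charge long enough to repair the damage caused by a switch. However, the order of the agents is constrained by the arrival of data, which the designer may not control. This paper shows that one bit of randomized gating per round makes any restriction on that order unnecessary.

### 1.1 Problem Statement

At time $k=1,2,\dots$, the *selecting signal* names an agent $\sigma(k)\in\{1,\dots,M\}$. This agent applies its local algorithm to its local data, which defines a map $\mathcal A_k(x)=\mathcal A^{\sigma(k)}(x,\mathcal D^{\sigma(k)}(k))$ on $\mathbb R^n$. The shared parameter follows the SOLA recursion of Gadginmath, Tripathi and Pasqualetti [1],

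$$x(k)=\alpha(k)\,\mathcal A_k(x(k-1))+(1-\alpha(k))\,x(k-1),\tag{1}$$

where $\alpha(k)\in[0,1]$ is the *fusing variable*. Let $F_k$ be the cost on the data available at time $k$, and let $x^*$ be a comparator, such as the optimum in hindsight. The regret is

$$\mathcal R(K)=\sum_{k=1}^K\big(F_k(x(k))-F_k(x^*)\big).$$

The signal, the data, the costs and $x^*$ are arbitrary, but do not depend on the learner's random choices. We want to choose $\alpha(k)$, without knowing the future of $\sigma$, so that the regret stays bounded.

### 1.2 Related Work

The closest result is the main theorem of [1]. Let $N(k_1,k_2)$ count the switches of $\sigma$ between times $k_1$ and $k_2$. That theorem asserts bounded regret, without an explicit bound, when

$$N(k_1,k_2)\le N_0+\frac{k_2-k_1}{\tau},\qquad \tau=\tau^*:=\frac{\ln\mu}{\ln(1/\beta)}.\tag{2}$$

This is the average dwell-time condition of Hespanha and Morse [2], applied to contracting systems [3]. Mode-dependent refinements [4] still restrict the signal. Regret guarantees in online switching control [5], including the recent work [6], let the learner choose the mode and then enforce a dwell time. Hu, Shen and Lee [7] study stabilization against a switching adversary who sees the control input. Cutkosky [8] combines online learners that all run in every round.

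Several of our ingredients come from elsewhere. Moving to the current requester with a small fixed probability is Westbrook's coin-flipping rule for page migration [9]. Lazy randomization is also standard for experts with switching costs [10] and is used in [6]. Those analyses charge an additive cost per switch. Here a switch multiplies the error, so rare events can dominate the expectation.

Chatterjee and Liberzon [11] prove stability under slow random switching, and Wu, Cubuktepe and Topcu [12] show that randomized policies can be necessary when the mode follows a Markov decision process. We assume no statistical model for $\sigma$. Splitting a second moment according to the mode, as we do in Appendix B, is a standard device for Markov jump systems [13].

### 1.3 Contributions

We keep recursion (1) and change only the fusing variable.

- We prove an explicit regret bound for **every** selecting signal, which also accounts for disagreement between the agents (Theorem 1).
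- We replace $M$ in this bound by the number of concurrently active agents, provided that the population turns over slowly (Theorem 2).
- We show that deterministic fusing rules need a dwell time of $(1-o(1))\tau^*$ as $\mu\to\infty$ (Theorem 3).
- We prove a matching regret lower bound for all randomized fusing rules (Theorem 4), and find the exact optimal rate for rules with $\alpha(k)\in\{0,1\}$ (Theorem 5).

To our knowledge, neither a guarantee for (1) under arbitrary switching without a common Lyapunov function nor these lower bounds were previously known.

## 2. Lazy Switched Online Learning Algorithm (Lazy SOLA)

Along with the parameter, the agents pass on one index $h(k)$, called the *holder*. It names the last agent whose update was accepted, and equals $0$ if there is none. The holder's updates are always accepted. Any other agent's update is accepted with a small *handover probability* $p_k$.

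An accepted update is fused with a weight $w(k)\in[\underline w,1]$, where $\underline w\in(0,1]$ is fixed. The weight may depend on anything available at time $k$. For example, it can be the performance ratio of [1], clipped from below at $\underline w$.

> **Algorithm 1: Lazy SOLA**
>
> **Initialize:** $x(0)$ and $h(0)=0$. For $k=1,2,\dots$:
>
> 1. Agent $\sigma(k)$ receives $x(k-1)$ and $h(k-1)$.
> 2. If $\sigma(k)=h(k-1)$, accept. Otherwise, accept with probability $p_k$, using an independent coin.
> 3. On acceptance, set $\alpha(k)=w(k)$ and $h(k)=\sigma(k)$. On rejection, set $\alpha(k)=0$ and $h(k)=h(k-1)$.
> 4. Compute $x(k)$ by (1).

**Remark 1 (Why a coin).** A natural deterministic alternative is to stay with one agent until it has made $\tau^*$ updates. That agent may never return, so the rule must eventually give up on it. The signal can then withdraw each new agent just after the rule commits to it. A signal fixed in advance cannot anticipate a random handover.

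## 3. Design of the Handover Probability

We first recall the notion of contraction, with the metric scaled so that its lower bound is $I$.

**Definition 1 (Contracting algorithm, [3]).** Algorithm $\mathcal A^i$ is contracting at rate $\bar\beta\in(0,1)$ if it is $C^1$ in $x$ and there is a continuous metric $I\preceq\Theta_i(x)\preceq\gamma I$ such that its Jacobian $J$ satisfies
$$J^\top\Theta_i(\mathcal A^i(x,\mathcal D))\,J\preceq\bar\beta\,\Theta_i(x)\qquad\text{for all }x,\mathcal D.$$

Our analysis uses the following two assumptions.

**(A1)** There is $L>0$ such that $F_k(x)\le F_k(x^*)+\nabla F_k(x^*)^\top(x-x^*)+\frac L2\|x-x^*\|^2$ for all $k,x$.

**(A2)** There are constants $\beta\in(0,1)$ and $1\le\mu\le\gamma$, numbers $\varepsilon_k\ge0$, and functions $V_1,\dots,V_M$ such that, for all $i,j,k,x$ and all $w\in[\underline w,1]$,
$$\|x-x^*\|^2\le V_i(x)\le\gamma\|x-x^*\|^2,\qquad V_i(x)\le\mu V_j(x),$$
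$$V_{\sigma(k)}\big(w\mathcal A_k(x)+(1-w)x\big)\le\beta V_{\sigma(k)}(x)+\varepsilon_k .$$

Assumption (A1) is a smoothness bound that converts distance into cost. It takes the place of the strong convexity assumed in [1]. Appendix A derives (A2) for contracting algorithms with comparable metrics.

The *mismatch* $\varepsilon_k$ measures how far the active agent moves $x^*$. It does not appear in [1], but some such term is unavoidable: even a single agent has linear regret if it converges to a suboptimal point. Write
$$D=\|x(0)-x^*\|,\qquad B_K=\frac\gamma\mu D^2+\sum_{k=1}^K\varepsilon_k,\qquad G_K=\sum_{k=1}^K\|\nabla F_k(x^*)\|^2 .$$

**Theorem 1 (Bounded regret for every selecting signal).** *Assume (A1) and (A2), and run Algorithm 1 with*
$$p_k\equiv p=\frac{1-\beta}{1+2M\mu\beta}.$$
*Then, for every selecting signal and all $k,K$,*
$$\mathbb E\|x(k)-x^*\|^2\le\frac{2\gamma}{\mu}D^2(1-p)^k+2\sum_{s=1}^k(1-p)^{k-s}\varepsilon_s,\tag{3}$$
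$$\mathbb E\,\mathcal R(K)\le\frac{2L\,(1+2M\mu\beta)}{1-\beta}\,B_K+\frac{G_K}{2L}.\tag{4}$$

Thus the expected regret is bounded whenever $\varepsilon_k$ and $\|\nabla F_k(x^*)\|^2$ are summable, in particular when the agents and costs share an optimum. It is $O(\log K)$ when both are $O(1/k)$. Boundedness for a shared optimum requires no knowledge of $M$, $\mu$ or $\beta$.

**Corollary 1 (No tuning).** *Assume (A1) and (A2), and take $p_k=1/\ln(k+2)$. There is a constant $C=C(M,\mu,\beta,\gamma)$ such that, for every selecting signal,*
$$\mathbb E\,\mathcal R(K)\le CL\Big(D^2+\ln(K+2)\sum_{k=1}^K\varepsilon_k\Big)+\frac{G_K}{2L}.$$

The constant $C$ obtained in the proof is far larger than the one in (4).

For large populations, the factor $M$ can also be reduced. Let $U(k_1,k_2)$ be the number of *distinct* agents among $\sigma(k_1+1),\dots,\sigma(k_2)$.

**Theorem 2 (Counting agents instead of switches).** *Assume (A1) and (A2). Suppose that, for some $M_0\ge1$ and $\tau\ge8\mu\beta/(1-\beta)$,*
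$$U(k_1,k_2)\le M_0+\frac{k_2-k_1}{\tau}\qquad\text{for all }k_2>k_1\ge0.$$
*Then Algorithm 1 with $p_k\equiv(1-\beta)/(2+4M_0\mu\beta)$ satisfies, regardless of $M$,*
$$\mathbb E\,\mathcal R(K)\le\frac{8L\,(1+2M_0\mu\beta)}{1-\beta}\,B_K+\frac{G_K}{2L}.$$

This condition still allows a switch at every step. Theorem 1 and Corollary 1 are proved in Appendix B, and Theorem 2 in Appendix C.

**Remark 2 (Almost sure boundedness).** If $\varepsilon_k\equiv0$, then (3) and Jensen's inequality give $\sum_k\|x(k)-x^*\|<\infty$ almost surely. The regret is then almost surely bounded, without (A1), whenever the costs are Lipschitz near $x^*$ uniformly in $k$.

**Remark 3 (Signals that do dwell).** Nothing need be lost on slowly switching signals. Fix $N_0$ and $\tau>\tau^*$, accept every update until the inequality in (2) first fails, and start Algorithm 1 at that time. If $\varepsilon_k\equiv0$, the squared error during the first phase is at most $\gamma\mu^{N_0}D^2(\beta\mu^{1/\tau})^k$, which is summable. Theorem 1 covers the second phase.

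## 4. Lower Bounds

A *fusing rule* chooses $\alpha(k)\in[0,1]$ as a measurable function of $\sigma(1),\dots,\sigma(k)$ and a random seed. It is *deterministic* if it ignores the seed. The rule may know the entire instance, including $x^*$, so every performance-based choice of $\alpha(k)$ is covered.

A *quadratic instance* has $F_k(x)=\frac L2\|x\|^2$, $x^*=0$ and $D=1$. Its local algorithms do not depend on data, and each is $\sqrt\beta$-Lipschitz in the norm $\sqrt{V_i}$, where $V_i$ is a quadratic form. It satisfies (A2) with $\gamma=\mu$, $\varepsilon_k\equiv0$ and $\underline w=1$.

### 4.1 Deterministic fusing

**Theorem 3 (Deterministic rules need dwell time).** *Fix $\beta,\eta\in(0,1)$. For all sufficiently large $\mu$ and all $M\ge2$, there is a quadratic instance with linear local algorithms on which the following holds. For every deterministic fusing rule, some signal whose switches are at least $(1-\eta)\tau^*$ steps apart gives*
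$$\mathcal R(K)\ge LK/4\qquad\text{for all }K.$$

The threshold in (2) is therefore asymptotically optimal for deterministic rules. The same proof defeats randomized rules if the signal may react to the realized parameter. Hence Theorem 1 cannot be extended to such signals.

### 4.2 Randomized fusing

**Theorem 4 (Optimal order of regret).** *Let $M\ge2$, $\beta\in(0,1)$ and $\mu\beta\ge720$. There is a quadratic instance with linear local algorithms on which, for every fusing rule, some signal fixed in advance gives*
$$\lim_{K\to\infty}\mathbb E\,\mathcal R(K)\ge\frac{L}{25600}\cdot\frac{M\mu\beta}{1-\beta}.$$

In this range, (4) is at most $5LM\mu\beta/(1-\beta)$ on every quadratic instance. The minimax regret of (1) over these instances is therefore $\Theta\big(LM\mu\beta/(1-\beta)\big)$. We have not optimized the constants. For rules that only accept or reject, the convergence rate can be determined exactly.

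**Theorem 5 (Exact rate).** *Let $M\ge2$, $\beta\in(0,1)$, $\mu\beta\ge1$, and*
$$\lambda_*=1-\frac{1-\beta}{1+(M-1)\mu\beta}.$$

*(a) Assume (A2) with $\varepsilon_k\equiv0$. Run Algorithm 1 with $p_k\equiv1-\lambda_*$, $w(k)\equiv1$, and $h(0)$ uniform on $\{1,\dots,M\}$. Then $\mathbb E\|x(k)-x^*\|^2\le\gamma D^2\lambda_*^k$ for every signal and every $k$.*

*(b) There is a quadratic instance on which, for every fusing rule with $\alpha(k)\in\{0,1\}$, some signal fixed in advance gives $\mathbb E\|x(k)-x^*\|^2\ge\lambda_*^k$ for every $k$.*

When $\mu\beta<1$, accepting every update already gives geometric convergence for every signal. Theorems 3 and 4 are proved in Appendix D, and Theorem 5 in Appendix E.

**Remark 4 (One shared parameter).** The lower bounds concern recursion (1), and do not apply to schemes that store several parameters. For example, agents that keep private copies and never communicate have total squared error at most $M\gamma\beta D^2/(1-\beta)$ when $\varepsilon_k\equiv0$. For $\mu\beta\ge1$, Theorem 1 attains this order with a single shared parameter. Private learning has no counterpart to Theorem 2, because every new agent starts again from $x(0)$.

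## 5. Conclusions and Future Work

A random handover removes the dwell-time condition from SOLA. For large $\mu\beta$, the resulting regret has the optimal order in the number of agents, the contraction rate and the discrepancy between metrics, while deterministic fusing fails. We leave open the exact rate for fractional fusing variables, the sharp turnover threshold in Theorem 2, and whether the order in (4) can be attained without tuning.

## Appendix A. Contracting Algorithms Satisfy (A2)

**Lemma 1.** *Let every $\mathcal A^i$ be contracting at rate $\bar\beta$, with $\Theta_i(x)\preceq\mu\Theta_j(x)$ for all $i,j,x$ and some $\mu\in[1,\gamma]$. Let $d_i$ be the geodesic distance of $\Theta_i$. Set $V_i(x)=d_i(x,x^*)^2$ and $r_k=d_{\sigma(k)}(\mathcal A_k(x^*),x^*)$.*

1. *If $r_k\equiv0$, then (A2) holds with $\underline w=1$, $\beta=\bar\beta$ and $\varepsilon_k\equiv0$.*
2. *In general, (A2) holds with $\underline w=1$, $\beta=2\bar\beta/(1+\bar\beta)$ and $\varepsilon_k=2r_k^2/(1-\bar\beta)$.*
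3. *If the metrics are constant, both statements extend to any $\underline w\in(0,1]$ after replacing $\beta$ by $1-\underline w(1-\beta)$.*

*Proof.* Each matrix inequality gives the corresponding inequality between lengths of curves, and hence between distances. This yields the first line of (A2). It also shows that $\mathcal A_k$ is $\bar\beta^{1/2}$-Lipschitz for $d_i$, where $i=\sigma(k)$. By the triangle and Cauchy–Schwarz inequalities, for $t\in(0,1)$,
$$V_i(\mathcal A_k(x))\le\big(\bar\beta^{1/2}d_i(x,x^*)+r_k\big)^2\le\frac{\bar\beta}{t}V_i(x)+\frac{r_k^2}{1-t}.$$
The first inequality gives statement 1, and $t=(1+\bar\beta)/2$ gives statement 2.

For constant metrics, $V_i$ is convex. Therefore $V_i(w\mathcal A_k(x)+(1-w)x)\le(1-w(1-\beta))V_i(x)+\varepsilon_k$, which gives statement 3. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

We measure the error in the holder's own metric. Define $V_0(x)=\frac\gamma\mu\|x-x^*\|^2$, so that $V_0(x)\ge\|x-x^*\|^2$ and $V_i\le\mu V_0$ for every agent $i$. For $j=0,\dots,M$, let
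$$m_j(k)=\mathbb E\big[V_j(x(k))\,\mathbf 1\{h(k)=j\}\big].$$
Then $\mathbb E\|x(k)-x^*\|^2\le\|m(k)\|_1$ and $\|m(0)\|_1=\frac\gamma\mu D^2$.

Let $i=\sigma(k)$. For $j\ne i$, we have $h(k)=j$ exactly when $h(k-1)=j$ and the coin rejects, in which case $x(k)=x(k-1)$. We have $h(k)=i$ exactly when the update is accepted. The coin is independent of $(x(k-1),h(k-1))$, so (A2) gives, entrywise,
$$m(k)\le T_k\,m(k-1)+\varepsilon_ke_i .\tag{5}$$
Here $e_i$ is a coordinate vector, and $T_k$ is the nonnegative matrix defined by
$$(T_kv)_j=(1-p_k)v_j\quad(j\ne i),\qquad (T_kv)_i=\beta v_i+p_k\mu\beta\sum_{j\ne i}v_j .$$

A single $T_k$ can expand the $\ell_1$ norm. The next lemma shows that products nevertheless decay.

**Lemma 2.** *Suppose $p_t\le(1-\beta)/(1+2M\mu\beta)$ for $s<t\le k$. Then, for every signal, the induced $\ell_1$ norm satisfies*
$$\|T_k\cdots T_{s+1}\|_1\le2\prod_{t=s+1}^k(1-p_t).$$

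*Proof.* Since the matrices are nonnegative, it suffices to consider $v\ge0$ with $\|v\|_1=1$. Put $u=v+(0,\frac1M,\dots,\frac1M)$. Then $\|u\|_1=2$ and $u_i\ge1/M$ for every agent $i$. For $i=\sigma(t)$,
$$(T_tu)_i\le\beta u_i+2p_t\mu\beta\le(\beta+2Mp_t\mu\beta)\,u_i\le(1-p_t)u_i .$$
Every other entry is multiplied by exactly $1-p_t$. Thus $T_tu\le(1-p_t)u$, whichever agent is selected. By nonnegativity,
$$T_k\cdots T_{s+1}v\le T_k\cdots T_{s+1}u\le\prod_{t=s+1}^k(1-p_t)\,u .\qquad∎$$

*Proof of Theorem 1.* Unrolling (5) and applying Lemma 2 gives (3). Summing the geometric series gives
$$\sum_{k=1}^K\mathbb E\|x(k)-x^*\|^2\le\frac{2B_K}{p}.$$
By (A1) and Young's inequality,
$$\mathcal R(K)\le L\sum_{k=1}^K\|x(k)-x^*\|^2+\frac{G_K}{2L}.\tag{6}$$
Together these give (4). ∎

*Proof of Corollary 1.* The condition of Lemma 2 holds for all $t>k_0$, where $k_0$ depends only on $M,\mu,\beta$. For $t\le k_0$, the column sums of $T_t$ give
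$$\|T_t\|_1\le\mu\le\frac{\mu}{1-p_1}(1-p_t).$$
The conclusion of Lemma 2 therefore holds for all $s\le k$, with $2$ replaced by $2(\mu/(1-p_1))^{k_0}$. Moreover,
$$\sum_{k\ge1}\prod_{t=1}^k(1-p_t)\le\sum_{k\ge1}e^{-k/\ln(k+2)}<\infty,\qquad \sum_{k=s}^K\prod_{t=s+1}^k(1-p_t)\le\frac1{p_K}.$$
Unroll (5), sum over $k$, and apply (6). ∎

## Appendix C. Proof of Theorem 2

Let $p$ be the stated handover probability. We prove that
$$\|T_k\cdots T_{s+1}\|_1\le2(1-p/2)^{k-s}.\tag{7}$$
With (5), this bounds the total expected squared error by $4B_K/p$, and (6) then gives the theorem. The hypothesis on $U$ is preserved by time shifts, so we may take $s=0$.

Fix $v\ge0$ with $\|v\|_1=1$. Define
$$y(k)=(1-p)^{-k}T_k\cdots T_1v,\qquad Y(k)=\|y(k)\|_1,\qquad b=\frac{\beta}{1-p}<1.$$
At step $k$, only entry $i=\sigma(k)$ of $y$ changes, and $y_i(k)\le b\,y_i(k-1)+p\mu b\,Y(k-1)$. Let $n(t,k)$ count the occurrences of agent $\sigma(t)$ at times $t,\dots,k$. Unrolling each entry and summing gives
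$$Y(k)\le1+p\mu\sum_{t=1}^kb^{\,n(t,k)}\,Y(t-1).\tag{8}$$

Fix $k$. Let $W_l$ be the sum of $b^{n(t,k)}$ over the last $\min(l,k)$ times $t\le k$. Each agent appearing in this window contributes an initial segment of $b+b^2+\cdots$. Hence
$$W_l\le\frac b{1-b}\Big(M_0+\frac l\tau\Big).$$
Put $\theta=(1-p)/(1-p/2)$, so that $1-\theta\ge p/2$. Using $\theta^{k-t}=(1-\theta)\sum_{l>k-t}\theta^{l-1}$, we obtain
$$p\mu\sum_{t=1}^kb^{\,n(t,k)}\theta^{k-t}=p\mu(1-\theta)\sum_{l\ge1}\theta^{l-1}W_l\le\frac{\mu\beta}{1-\beta-p}\Big(pM_0+\frac2\tau\Big)\le\frac12 .$$
The last step uses $2\mu\beta pM_0=\frac{1-\beta}2-p$ and $4\mu\beta/\tau\le\frac{1-\beta}2$.

If $Y(t)\le2\theta^{-t}$ for all $t<k$, then (8) gives $Y(k)\le1+\theta^{-(k-1)}\le2\theta^{-k}$. Since $Y(0)=1$, induction proves (7). ∎

## Appendix D. Proofs of Theorems 3 and 4

**The instance.** Let $\mu\ge9$, $r\in(0,\sqrt\beta)$, and
$$0<g\le\frac{\sqrt\mu}3\cdot\frac{\sqrt\beta-r}{1-r}.\tag{9}$$
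On $\mathbb R^M$, use coordinates $z$ defined by $x=(I+\mathbf 1\mathbf 1^\top)^{1/2}z$. Write $S=\sum_jz_j$ and $b_i=S-z_i$, so that $\|x\|^2=S^2+\sum_jz_j^2$. Define
$$\mathcal A^i(z)=rz+(1-r)\,g\,b_i\,e_i,\qquad V_i=3z_i^2+\frac\mu3\Big(b_i^2+\sum_{j\ne i}z_j^2\Big).$$

The inequalities $S^2\le2z_i^2+2b_i^2$ and $b_i^2\le2S^2+2z_i^2$ give $\|x\|^2\le V_i\le\mu\|x\|^2$, and hence $V_i\le\mu V_j$. Also $V_i(e_i)=3$ and $b_i^2\le3V_i/\mu$. The triangle inequality and (9) then give
$$\sqrt{V_i(\mathcal A^iz)}\le\Big(r+\frac{3(1-r)g}{\sqrt\mu}\Big)\sqrt{V_i(z)}\le\sqrt{\beta V_i(z)}.$$
With $z(0)=e_1/\sqrt2$, this is a quadratic instance, and $S(0)^2=1/2$.

A step of (1) with agent $i$ has the form
$$z'=(1-t)z+t\,g\,b_ie_i,\qquad t=\alpha(1-r)\in[0,1-r].$$
Thus $z$ stays nonnegative, and
$$b_i'=(1-t)b_i,\qquad S'=(1-t)S+t\,g\,b_i.\tag{10}$$

**Proof of Theorem 3.** Take $r=\beta^{(1+\eta)/2}$ and equality in (9), so that $g$ is a fixed multiple of $\sqrt\mu$. Let $d=\lceil(1-\eta)\tau^*\rceil$. Then $r^d\ge r\mu^{-(1-\eta^2)/2}$, so $gr^d\ge2$ for large $\mu$.

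Build the signal in blocks of $d$ steps. At the start of each block, select an agent $i$ minimizing $z_i$, so that $b_i\ge S/2$. Because the rule is deterministic, this defines a fixed signal.

Let $t_1,\dots,t_l$, with $l\le d$, be the step sizes used so far in the block, and put $P=\prod_s(1-t_s)\in[2/g,1]$. By (10), the current sum $S_l$ satisfies
$$S_l=P\Big(S+g\,b_i\sum_{s=1}^l\frac{t_s}{1-t_s}\Big)\ge S\,f(P),\qquad f(P)=P+\frac g2P\ln\frac1P,$$
where $S$ and $b_i$ are the values at the start of the block.

The function $f$ is concave, with $f(1)=1$ and $f(2/g)=2/g+\ln(g/2)\ge1$. Therefore $S_l\ge S$. It follows that $\|x(k)\|^2\ge S(0)^2=1/2$ for all $k$, and $\mathcal R(K)\ge LK/4$. ∎

**Proof of Theorem 4.** Take $r=\beta$ and $g=\sqrt{\mu\beta}/6$. Then (9) holds and $g^2\ge20$. Write $\delta=1-\beta$ and $u_i=z_i/g$, and define
$$\Phi_i=(b_i+u_i)^2+u_i^2,\qquad\Psi_i=\Phi_i-4\delta u_i^2 .$$

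*Step 1: a step by agent $i$ barely reduces $\Phi_i$.* Such a step gives $b_i'=(1-t)b_i$ and $u_i'=(1-t)u_i+tb_i$, with $t\le\delta$. Expanding the squares,
$$\Phi_i(z')=\Phi_i(z)-4tu_i^2+t^2\big(u_i^2+(b_i-u_i)^2\big)\ge\Psi_i(z).\tag{11}$$

*Step 2: changing agents recovers most of the reduction.* For $z\ge0$,
$$S^2-\Phi_i=2z_ib_i\Big(1-\frac1g\Big)+z_i^2\Big(1-\frac2{g^2}\Big)\ge0.9\,z_i^2.\tag{12}$$
Also $\Psi_l\ge(S-z_l)^2-0.1z_l^2$ for each $l$. Averaging and using $\sum_lz_l^2\ge S^2/M$ gives
$$\frac1M\sum_l\Psi_l\ge cS^2,\qquad c=1-\frac2M+\frac{0.9}{M^2}\ge0.225 .$$
Let $q=20\delta/g^2\in(0,1)$. Since $20\cdot0.225\cdot0.9>4$, inequality (12) gives $qcS^2\ge qc\,\Phi_i+4\delta u_i^2$. Hence, for every $i$ and every $z\ge0$,
$$(1-q)\Psi_i+\frac qM\sum_l\Psi_l\ge\lambda\Phi_i,\qquad\lambda=1-q(1-c).\tag{13}$$
Note that $0<1-\lambda\le2q/M=1440\,\delta/(M\mu\beta)$.

*Step 3: the signal.* The law of $z(k)$ depends only on $\sigma(1),\dots,\sigma(k)$. Define $\varphi(k)=\max_i\mathbb E\Psi_i(z(k))$, and let $\sigma(k+1)$ attain this maximum. The resulting signal does not depend on the realized seed.

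The left side of (13) is a convex combination of the $\Psi_l$. So (13) and (11) give
$$\varphi(k+1)\ge\lambda\,\mathbb E\Phi_{\sigma(k+1)}(z(k+1))\ge\lambda\varphi(k).$$
Moreover, $\varphi(0)\ge c/2\ge0.1125$. By (12) and (11), $\mathbb E\|x(k+1)\|^2\ge\mathbb ES(k+1)^2\ge\varphi(k)$. Therefore
$$\lim_{K\to\infty}\mathbb E\,\mathcal R(K)\ge\frac L2\cdot\frac{0.1125}{1-\lambda}\ge\frac{L\,M\mu\beta}{25600\,(1-\beta)}.\qquad∎$$

## Appendix E. Proof of Theorem 5

Put $p=1-\lambda_*$, so that
$$\beta+(M-1)p\mu\beta=\lambda_*.\tag{14}$$

*(a)* Let $u=(0,\frac1M,\dots,\frac1M)$. By (14), $T_ku=\lambda_*u$ whichever agent is selected. The uniform initial holder gives $m(0)\le\gamma D^2u$. Hence (5) yields $\|m(k)\|_1\le\gamma D^2\lambda_*^k$.

*(b)* On $\mathbb R^M$, take $x(0)=e_1$ and
$$V_i(x)=x_i^2+\mu\sum_{j\ne i}x_j^2,\qquad\mathcal A^i(x)=\sqrt{\beta V_i(x)}\;e_i .$$
By the reverse triangle inequality, $\mathcal A^i$ is $\sqrt\beta$-Lipschitz in the norm $\sqrt{V_i}$. So this is a quadratic instance.

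Define $H_i(x)=x_i^2/\beta+\mu\sum_{j\ne i}x_j^2$. Then $H_i(\mathcal A^i(x))=V_i(x)$ and $H_i(x)\ge V_i(x)$. Whether the update is accepted or rejected, it follows that
$$H_{\sigma(k)}(x(k))\ge V_{\sigma(k)}(x(k-1)).\tag{15}$$

Fix $i$. Set $q_l=\mu p/(\mu-1)$ for $l\ne i$, and $q_i=1-\sum_{l\ne i}q_l$. The coefficient of $x_j^2$ in $\sum_lq_lV_l$ is $\mu-(\mu-1)q_j$. For $j\ne i$ it equals $\mu\lambda_*$. For $j=i$ it equals $1+(M-1)\mu p=\lambda_*/\beta$, by (14). Since $\lambda_*/\beta\le\mu$, we have $q_i\ge0$. Thus
$$\lambda_*H_i=\sum_lq_lV_l\tag{16}$$
is a convex combination of the $V_l$.

Define $\varphi(k)=\max_i\mathbb EV_i(x(k))$, and let $\sigma(k+1)$ attain this maximum. As in Appendix D, this signal does not depend on the realized seed. By (16) and (15), $\varphi(k+1)\ge\lambda_*\varphi(k)$. Finally, $\varphi(0)=\mu$ and $V_i(x)\le\mu\|x\|^2$, so $\mathbb E\|x(k)\|^2\ge\lambda_*^k$. ∎
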